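# The Bootstrap Hull: Linear Reward Ensembles That Withstand Unlimited Steering under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering methods guard against reward hacking by refitting a reward model on resampled data and distrusting candidates on which the refits disagree. The refits share most of their data, however, and an optimizer can search for a candidate that all of them overrate. We prove that a large enough bootstrap ensemble leaves no such candidate. The setting is a reward linear in $d$ features, a fixed design, independent symmetric noise, and any regression- and sign-equivariant learner, which may abstain on degenerate resamples. Suppose the sample size and the logarithm of the ensemble size $K$ both exceed $Cd\log(2d/\delta)$. Then, with probability at least $1-\delta$, either a refit abstains or the true parameter lies in the convex hull of the ordinary bootstrap refits. No moment, smoothness or stability condition is used. The bootstrap needs $\log K=\Omega(d)$ even for least squares. When each refit draws a fraction $p\le p_0<1/2$ of a large dataset, we determine the worst-case ensemble size: $\log K=\Theta(pD+\log D)$, where $D=d+\log(1/\delta)$. Strictly positive weights, as in the Bayesian bootstrap, admit no such guarantee at any ensemble size.

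---

Generative design selects the candidates that a learned reward scores highest, and these tend to be the candidates it overestimates. A common defense is to train several reward guides and score pessimistically. Fidelity-Concordance Steering (FiCS; Anonymous, 2026) fits its guides on bootstrap resamples, reweights them using a few oracle evaluations, and subtracts a multiple of their standard deviation.

This design rests on two premises. One is that a candidate endorsed by every guide is good. The other is that some reweighting of the guides is close to the true reward, so that oracle feedback has something to find. The analysis of FiCS shows that its weights are estimated stably, but proves neither premise.

For guides that are linear in a fixed embedding, both premises follow from one geometric statement: *the true parameter lies in the convex hull of the refitted parameters.* If it does, the true reward is exactly a weighted average of the guides, and the lowest guide is a valid lower bound at every candidate at once. If it does not, a separating hyperplane gives a direction in which the whole ensemble overestimates.

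For independent, symmetrically distributed fits, this is a classical problem solved by Wendel (1962). Bootstrap refits are strongly dependent. The usual way to handle the dependence is a Gaussian approximation, which is unavailable for general heavy-tailed noise, high-leverage designs or unstable learners. We replace it with topology.

We obtain three results in the linear model with independent symmetric noise.

1. For every equivariant learner and every exchangeable scheme that omits a constant fraction of the data, $(2d/\delta)^{O(d)}$ refits suffice once the sample size is of order $d\log(2d/\delta)$. This includes the ordinary bootstrap (Theorem 3.1).
2. If each refit uses at most a fraction $p\le p_0<1/2$ of the data, then $O(D^3)e^{O(pD)}$ refits suffice once the sample size is of order $D$ (Theorem 3.2).
3. The second bound is optimal up to constants in $\log K$. Below it, all guides may agree exactly on an overrated candidate, so no disagreement penalty or oracle reweighting helps. For the ordinary bootstrap at fixed $\delta$, the first bound is optimal up to a factor $\log(2d)$ in $\log K$ (Theorem 3.3).

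# 1. Background

**Setup and Notation.** Candidates $x$ have features $\psi(x)\in\mathbb R^d$, and the true reward is $R(x)=\langle\theta^\star,\psi(x)\rangle$. The training labels are
$$y=\Psi\theta^\star+\varepsilon\in\mathbb R^n,$$
where the design $\Psi$ has rows $\psi(x_i)$ and is fixed and arbitrary. Throughout, the $\varepsilon_i$ are independent, and each has the same law as its negative. They need not be identically distributed or have any moments. We take $\delta\in(0,1/4]$ and write $D=d+\log(1/\delta)$.

## 1.1. Related Work

Reward ensembles reduce over-optimization in experiments (Coste et al., 2024), but their members can share errors (Eisenstein et al., 2023). Recent analyses consider ensembles of unbiased proxies (Monteiro Paes et al., 2026) and search over finitely many candidates (Afrin & Shihab, 2026). Our guarantees allow arbitrary search and derive the dependence between guides from the resampling itself.

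Finite-sample inference from subsample estimates goes back to Hartigan (1969, 1970), who treated a scalar parameter with particular estimators. The closest multivariate result is the HulC (Kuchibhotla et al., 2021), which takes the convex hull of estimates from *disjoint* batches. That hull needs more than $d$ batches, each large enough to identify $d$ parameters, so in regression it needs order $d^2$ observations. We allow overlapping resamples of size proportional to $n$, and Theorem 3.2 needs only order $d$ observations at fixed confidence.

Other valid constructions include rectangular hulls of disjoint batches (Jain & Kuchibhotla, 2023), sign-perturbed sums (Csáji et al., 2015), and permutation tests for one coefficient (Guan, 2023). These can be far cheaper to compute. They do not say whether the bootstrap refits of a given learner surround the truth.

Several proof ideas come from elsewhere. The use of general position with the Borsuk–Ulam theorem follows Bárány (1978). Chornomaz et al. (2024) apply that theorem to shattered sets and to convex-valued relations. Localizing a Gaussian measure to nearly low-dimensional log-concave pieces is the method of Gromov's (2003) waist theorem; see also Lovász & Simonovits (1993). Localizing by linear tilts is due to Eldan (2013), and Klartag (2018) used it for a waist inequality. The link between half-space depth and random convex hulls is studied by Hayakawa et al. (2021).

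## 1.2. Learners and Resampling Schemes

A learner is a measurable map $T(w,y)\in\mathbb R^d\cup\{\bot\}$, where $w\in[0,\infty)^n$ is a weight vector and $\bot$ denotes abstention. It may depend on $\Psi$ in any way. We call it **admissible** if:

- **(L1)** $T(w,y)$ depends on $y$ only through the labels with $w_i>0$.
- **(L2)** $T(w,\Psi\theta\pm y)=\theta\pm T(w,y)$ for all $\theta$, with the convention $\theta\pm\bot=\bot$.

Weighted empirical risk minimization with any even loss of the residual is admissible if it abstains when there is no unique minimizer. The loss need not be convex. Abstention has to be allowed because (L2) cannot otherwise hold on a rank-deficient resample. Least squares never abstains on a full-rank resample.

A resampling scheme is an exchangeable law for $w$, independent of the labels. It is **$p$-sparse** if
$$\mathbb P\big(|\operatorname{supp}w|\le pn\big)\ge 1/2 .$$
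Drawing $s$ of the $n$ rows, with or without replacement, is $(s/n)$-sparse. The ordinary bootstrap is $3/4$-sparse for $n\ge25$. Indeed, its support size has mean at most $(1-1/e)n+1/e$ and variance at most $n/4$, and a median lies within one standard deviation of the mean.

# 2. Steering with the Bootstrap Hull

Draw independent weights $w^{(1)},\dots,w^{(K)}$ from the scheme and set
$$\hat\theta_k=T(w^{(k)},y),\qquad \hat f_k(x)=\langle\hat\theta_k,\psi(x)\rangle,\qquad S_{\min}(x)=\min_k\hat f_k(x).$$
If any guide abstains, set $S_{\min}\equiv-\infty$. The ensemble is **exploitable** on the event
$$\mathcal E=\big\{\text{no guide abstains and }\theta^\star\notin\operatorname{conv}\{\hat\theta_1,\dots,\hat\theta_K\}\big\}.$$

**Unlimited Steering.** Outside $\mathcal E$, we have $S_{\min}(x)\le R(x)$ for every $x$. A bound on $\mathbb P(\mathcal E)$ therefore covers best-of-$N$ selection for all $N$, tilting of any strength, and adaptive search. Conversely, if $\psi$ takes values in every direction, then on $\mathcal E$ some candidate is overrated by every guide.

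**Oracle Reweighting.** Suppose $\mathcal E$ fails and no guide abstains. Then $R=\sum_k\varphi_k^\star\hat f_k$ for some probability vector $\varphi^\star$, so fitting ensemble weights to oracle evaluations of $R$ is a well-specified problem.

The FiCS score $\bar f_\varphi-\lambda\hat\sigma_\varphi$, the weighted mean minus $\lambda$ weighted standard deviations, also inherits the guarantee when $\lambda\ge\sqrt{e^\gamma K}$. Its softmax weights at inverse temperature $\gamma$ satisfy $\varphi_k\ge e^{-\gamma}/K$ whatever the oracle reports. Since $\hat\sigma_\varphi^2\ge\varphi_k(\bar f_\varphi-\hat f_k)^2$ for every $k$, the score is then at most $S_{\min}$.

# 3. Theoretical Analysis

Our first result covers the ordinary bootstrap. Its ensemble size does not depend on the sample size, the design, the noise laws or the learner. All proofs are in Appendix A.

**Theorem 3.1** (The bootstrap hull contains the truth)**.** *For every $p\in(0,1)$ there is a constant $C_p$ such that the following holds in the model of Section 1. For any admissible learner and any $p$-sparse scheme, if*
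$$\min\{n,\log K\}\ \ge\ C_p\,d\log(2d/\delta),$$
*then $\mathbb P(\mathcal E)\le\delta$.*

When resamples use less than half of the data, a different argument gives the sharp exponent.

**Theorem 3.2** (Resamples below one half)**.** *For every $p_0<1/2$ there is a constant $C$ such that the following holds in the model of Section 1. For any admissible learner and any $p$-sparse scheme with $0<p\le p_0$, if*
$$n\ge CD\qquad\text{and}\qquad K\ge CD^3e^{CpD},$$
*then $\mathbb P(\mathcal E)\le\delta$.*

The next result shows that exponential growth is unavoidable, and that the resamples must omit data.

**Theorem 3.3** (Lower bounds)**.** *Let the candidates be all of $\mathbb R^d$, with $\psi(x)=x$, and let $r=\max\{d,\lfloor\log_2(1/(4\delta))\rfloor\}$. In (a) and (b), each resample draws $s\le n$ rows, with or without replacement, where $s$ is large enough in terms of $d$ and $\delta$.*

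*(a) If $K\le\max\{r,\tfrac14e^{rs/n}\}$, there are an instance and an admissible learner such that, with probability at least $2\delta$, some $x$ satisfies*
$$\hat f_1(x)=\dots=\hat f_K(x)=R(x)+1 .$$

*(b) If $K\le\tfrac14e^{ds/n}$, there is an instance on which weighted least squares has $\mathbb P(\mathcal E)\ge1/2$.*

*(c) If all weights are strictly positive and $n\ge d$, there is an instance on which weighted least squares has $\mathbb P(\mathcal E)=1$ for every $K$.*

Let $K^\star$ be the least $K$ for which $\mathbb P(\mathcal E)\le\delta$ holds for all designs, symmetric noise laws and admissible learners.

**Corollary 3.4** (Worst-case ensemble size)**.** *For $s$-out-of-$n$ resampling with $s/n\le p_0<1/2$ and $s$ large enough in terms of $d,\delta,p_0$,*
$$\log K^\star=\Theta\Big(\frac sn\,D+\log D\Big),$$
*with constants depending only on $p_0$. For the ordinary bootstrap and $n$ large enough in terms of $d,\delta$,*
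$$d-\log4\ \le\ \log K^\star\ \le\ Cd\log(2d/\delta).$$

Thus, in the first regime and at fixed confidence, polynomially many guides suffice for every admissible learner exactly when $s/n=O(\log d/d)$.

A large ensemble need not give a loose score. Suppose one refit abstains or has $\|\hat\theta-\theta^\star\|>\rho$ with probability at most $\delta/K$. Under either upper bound, with probability at least $1-2\delta$,
$$R(x)-\rho\|\psi(x)\|\ \le\ S_{\min}(x)\ \le\ R(x)\qquad\text{for all }x .$$
For refits with the sub-Gaussian accuracy $\rho=O\big(\sqrt{(d+\log(K/\delta))/s}\big)$, the ensemble size in Theorem 3.2 gives $\rho=O(\sqrt{D/s})$. This is the rate of a single refit.

# 4. Discussion

Within this model, large bootstrap ensembles support both premises behind FiCS, and the protection comes from omitting observations. Anonymous (2026) found that the row bootstrap did better than dense weights in simulation. Theorems 3.1 and 3.3(c) separate the two schemes in the worst case, although that simulation lies outside our model.

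The results have clear limits. They do not cover binary labels, learned features, adaptively collected data, or systematic bias between an assay and the true objective. The constants are large, and worst-case ensembles are impractical in high dimension unless the resamples are small. Finally, we have not determined whether $\log K=O_p(D)$ suffices for $p\ge1/2$.

## Impact Statement

This work is theoretical. Its guarantees depend on the stated model and do not replace experimental validation of a design.

# A. Theoretical Results and Proofs

Besides the theorems of Helly and Carathéodory and Hoeffding's inequality, we use three classical results.

- **Borsuk–Ulam** (Matoušek, 2003). Every continuous odd map from the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ to $\mathbb R^d$ has a zero.
- **Sauer–Shelah** (Sauer, 1972). Say that $A\subset\{\pm1\}^m$ *shatters* $W\subset[m]$ if its projection onto $W$ is all of $\{\pm1\}^W$. If $A$ shatters no set of size $j$, then $|A|\le\sum_{i<j}\binom mi$.
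- **Brascamp–Lieb** (1976). A probability density $\nu$ on a convex body with $-\nabla^2\log\nu\succeq Q\succ0$ has covariance at most $Q^{-1}$.

## A.1. Reduction to a Small Cube

Let $V(w,\varepsilon)=T(w,\varepsilon)$, with $\bot$ replaced by $0$. By (L2), this is the estimation error of a refit that does not abstain, so
$$\mathcal E=\big\{0\notin\operatorname{conv}\{V(w^{(k)},\varepsilon):k\le K\}\big\}.$$
The upper bounds use only two properties of $V$: it is odd in $\varepsilon$, and it depends only on those $\varepsilon_i$ with $w_i>0$.

Let $\mathcal I$ be a nonempty family of nonempty subsets of $[m]$. An *odd system* is a collection of odd maps $v_I:\{\pm1\}^I\to\mathbb R^d$, one for each $I\in\mathcal I$. Its *separated set* is
$$A=\big\{\sigma\in\{\pm1\}^m:\ 0\notin\operatorname{conv}\{v_I(\sigma_I):I\in\mathcal I\}\big\}.$$
Note that $A=-A$. Let $\beta(\mathcal I)$ be the maximum of $2^{-m}|A|$ over all odd systems.

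**Lemma A.1** (Block reduction)**.** *Suppose the scheme is $p$-sparse, $|\mathcal I|\le M$ for an integer $M$, and $|I|\lfloor n/m\rfloor\ge pn$ for all $I\in\mathcal I$. Then*
$$\mathbb P(\mathcal E)\le2\beta(\mathcal I)+2^{-\lfloor K/(8(d+1)M)\rfloor}.$$

*Proof.* Define the depth
$$\operatorname{dep}(\varepsilon)=\inf_{u\in\mathbb R^d}\mathbb P_w\big(\langle u,V(w,\varepsilon)\rangle\le0\big).$$
The probability is upper semicontinuous in $u$, so the infimum can be taken over rational $u$ and is measurable. Put $t=1/(4M)$.

*Step 1: the depth is rarely below $t$.* Independently of $\varepsilon$, use a uniform permutation to form disjoint blocks $B_1,\dots,B_m\subset[n]$ of size $\lfloor n/m\rfloor$. For each $I\in\mathcal I$, draw a weight vector conditioned on having support size at most $pn$. Move its nonzero entries into $\bigcup_{j\in I}B_j$ by a uniform injection, and call the result $w_I$.

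Averaged over the blocks, this is a uniform injection into $[n]$. By exchangeability, $w_I$ has the conditioned law of $w$. Hence $\mathbb P(w_I\in F)\le2\,\mathbb P(w\in F)$ for every measurable $F$.

Let $\varepsilon^\sigma$ be $\varepsilon$ with block $B_j$ multiplied by $\sigma_j$ for each $j$. Given the blocks, the weights and $\varepsilon$, the maps $v_I(\sigma_I)=V(w_I,\varepsilon^\sigma)$ form an odd system. Given only the blocks and weights, each $\varepsilon^\sigma$ has the law of $\varepsilon$. Averaging over $\sigma$ gives
$$\mathbb P\big(0\notin\operatorname{conv}\{V(w_I,\varepsilon):I\in\mathcal I\}\big)\le\beta(\mathcal I).\tag{1}$$

Now fix $\varepsilon$ with $\operatorname{dep}(\varepsilon)<t$, and take a vector $u$ witnessing this. Each event $\langle u,V(w_I,\varepsilon)\rangle\le0$ has probability less than $2t$. With probability at least $1-2tM=1/2$ none occurs, and then the event in (1) holds. Therefore $\mathbb P(\operatorname{dep}(\varepsilon)<t)\le2\beta(\mathcal I)$.

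*Step 2: large depth forces containment.* This step is a standard sampling argument (Clarkson, 1995). Fix $\varepsilon$ with $\operatorname{dep}(\varepsilon)\ge t$, and let $V_1,\dots,V_{L+1}$ be independent copies of $V(w,\varepsilon)$. Call an index *essential* if deleting it strictly increases the distance from $0$ to the convex hull. By Carathéodory's theorem, at most $d+1$ indices are essential. So the last index is essential with probability at most $(d+1)/(L+1)$.

Suppose the hull of $V_1,\dots,V_L$ misses $0$, and let $u$ be its point nearest to $0$. With conditional probability at least $t$, we have $\langle u,V_{L+1}\rangle\le0$. In that case moving from $u$ toward $V_{L+1}$ decreases the norm, so the last index is essential. Thus
$$\mathbb P\big(0\notin\operatorname{conv}\{V_1,\dots,V_L\}\big)\le\frac{d+1}{t(L+1)}\le\frac12\qquad\text{for }L=8(d+1)M .$$
Splitting the $K$ refits into $\lfloor K/L\rfloor$ conditionally independent groups proves the lemma. □

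## A.2. Wendel's Bound for Overlapping Sets

**Lemma A.2.** *If every subset of $[m]$ of size $a$ contains a member of $\mathcal I$, then*
$$\beta(\mathcal I)\le\mathbb P\big(\operatorname{Bin}(m-1,\tfrac12)\le a+d-2\big).$$

When $\mathcal I$ consists of the singletons and $a=1$, the right side is Wendel's formula.

*Proof.* Suppose a separated set $A$ shatters a set $W$ of size $a+d$. For $z=(z_0,\dots,z_d)\in\mathbb S^d$, let $P_z(j)=\sum_{i=0}^dz_ij^i$, and define
$$\Phi(z)=\sum_{I\in\mathcal I,\ I\subset W}\Big(\prod_{j\in I}|P_z(j)|\Big)\,v_I\big((\operatorname{sign}P_z(j))_{j\in I}\big).$$
A term with a zero coefficient is read as $0$. Each term is continuous, since its signs can change only where its coefficient vanishes. The map is also odd, so $\Phi(z)=0$ for some $z$.

The polynomial $P_z$ has at most $d$ roots. It is therefore nonzero on at least $a$ points of $W$, and some coefficient in the sum is positive. By shattering, some $\sigma\in A$ agrees with all the nonzero signs of $P_z$ on $W$. Dividing $\Phi(z)=0$ by the sum of the coefficients gives $0\in\operatorname{conv}\{v_I(\sigma_I)\}$, which contradicts $\sigma\in A$.

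So $A$ shatters no set of size $a+d$. Since $A=-A$, the half of $A$ with $\sigma_m=1$ shatters no subset of $[m-1]$ of size $a+d-1$; otherwise $A$ would shatter that subset together with $m$. The Sauer–Shelah lemma gives $|A|/2\le\sum_{i\le a+d-2}\binom{m-1}i$. □

*Proof of Theorem 3.2.* Set
$$\eta=\frac{1/2-p_0}5,\qquad m=\lceil2D/\eta^2\rceil,\qquad a=\lceil(\tfrac12-2\eta)m\rceil,\qquad q=\Big\lceil\frac{pm}{1-\eta}\Big\rceil .$$
Then $\eta m\ge d\ge1$. Since $p/(1-\eta)\le p+\eta$, we have $q\le(\tfrac12-3\eta)m$, and hence $a-q\ge\eta m$.

A uniform $q$-subset of $[m]$ lies in a given $a$-subset with probability at least $\eta^q$. Draw $M=\lceil m\eta^{-q}\rceil$ such subsets independently. The probability that some $a$-subset contains none of them is at most $2^me^{-m}<1$. So there is a family $\mathcal I$ of at most $M$ sets of size $q$ that satisfies the hypothesis of Lemma A.2.

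We have $a+d-2\le(\tfrac12-\eta)(m-1)$, so Hoeffding's inequality gives
$$\beta(\mathcal I)\le e^{-2\eta^2(m-1)}\le e^{-2D}\le\delta/4 .$$
If $n\ge m/\eta$, then $q\lfloor n/m\rfloor\ge q(1-\eta)n/m\ge pn$. Lemma A.1 then gives $\mathbb P(\mathcal E)\le\delta$ whenever
$$K\ge8(d+1)M\lceil\log_2(2/\delta)\rceil .$$
Since $q\le2pm+1$ and $m=O_{p_0}(D)$, the right side is at most $CD^3e^{CpD}$. □

## A.3. Localization along a Sphere

Lemma A.2 gives no small bound once the sets have size $m/2$ or more. For such sets we realize $\sigma$ as the sign of a Gaussian vector. We then concentrate the Gaussian measure in all but $d$ directions while keeping its mass on a prescribed set. This must be done continuously and oddly over a sphere of parameters. Let $\Gamma$ denote the standard Gaussian measure on $\mathbb R^m$.

**Lemma A.3** (Odd localization)**.** *Let $m\ge d+1$, and let $E=-E$ be a bounded Borel set with $\Gamma(E)>\alpha>0$. There are probability densities $(\nu_z)_{z\in\mathbb S^d}$ on $\mathbb R^m$, with means $\bar g(z)$, such that:*

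*(i) $z\mapsto\nu_z$ is continuous in total variation, and $\nu_{-z}(g)=\nu_z(-g)$;*

*(ii) $\nu_z(E)\ge\alpha$ for every $z$;*

*(iii) for every $z$ there are $\tau_1,\dots,\tau_m>0$ with $\sum_j\tau_j\le d+1$ and*
$$\nu_z\big(|g_j-\bar g_j(z)|\ge c\big)\le2e^{-c^2/(2\tau_j)}\qquad\text{for all }j\text{ and }c>0 .$$

*Proof.* Let $B\supset E$ be a centered ball of radius $\rho\ge1$. Put
$$h=\frac1{4\rho},\qquad t_*=\Big\lceil\frac{4m(m+1)}{h^2}\Big\rceil .$$
We perform $t_*$ updates of a density $\nu_z$ on $B$ and a symmetric matrix $Q(z)$. Initially $\nu_z$ is $\Gamma$ conditioned on $B$, and $Q(z)=\mathrm{Id}$. Let $\omega(z)$ be the $(d+1)$-st smallest eigenvalue of $Q(z)$. We maintain three invariants:

1. $Q$ is Lipschitz and even in $z$. The density $\nu_z(g)$ is Lipschitz in $z$, uniformly over $g\in B$, and $\nu_{-z}(g)=\nu_z(-g)$.
2. $-\nabla^2\log\nu_z\succeq Q(z)\succeq\mathrm{Id}$ on $B$.
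3. Every eigenvalue of $Q(z)$ is at most $\omega(z)+2$.

All three hold initially.

*Choosing a direction.* Define
$$b(z)=\int_E\big(g-\bar g(z)\big)\,\nu_z(g)\,dg,\qquad H(z)=\big((\omega(z)+1)\,\mathrm{Id}-Q(z)\big)_+,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. The maps $\bar g$ and $b$ are odd and Lipschitz. The map $H$ is even and Lipschitz, because ordered eigenvalues are Lipschitz and $(\cdot)_+$ is the projection onto the positive semidefinite cone. Moreover, $H(z)$ has at least $d+1$ eigenvalues that are at least $1$.

We claim that for almost every $m\times(d+1)$ matrix $G$ with operator norm $\|G\|\le1$, the vector $H(z)(b(z)+Gz)$ is nonzero for all $z$. This vector is $L$-Lipschitz in $z$, with $L$ independent of $G$. Fix a $\zeta$-net of $\mathbb S^d$ with $O(\zeta^{-d})$ points. If the vector vanishes somewhere, its norm is at most $L\zeta$ at a net point.

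Let $G$ have independent standard Gaussian entries. For fixed $z$, the vector $Gz$ is standard Gaussian. By the eigenvalue bound on $H(z)$, the probability that $|H(z)(b(z)+Gz)|\le L\zeta$ is $O(\zeta^{d+1})$. A union bound and $\zeta\to0$ prove the claim.

Choose such a $G$ with $\|G\|\le(\Gamma(E)-\alpha)/t_*$, and set
$$\xi(z)=\frac{H(z)(b(z)+Gz)}{|H(z)(b(z)+Gz)|}.$$
This unit vector is odd. It is Lipschitz because the denominator is bounded away from zero on the compact sphere. Since $H\succeq0$, we have $\langle\xi,b+Gz\rangle\ge0$, and so
$$\langle\xi(z),b(z)\rangle\ge-\|G\|.\tag{2}$$

*The update.* Put
$$\nu_z'(g)=\nu_z(g)\big(1+h\langle\xi(z),g-\bar g(z)\rangle\big),\qquad Q'(z)=Q(z)+\frac{h^2}4\,\xi(z)\xi(z)^\top .$$
The new factor lies in $[1/2,3/2]$ on $B$ and has mean $1$ under $\nu_z$. Thus $\nu'_z$ is a probability density, and invariant 1 persists. The negative Hessian of the logarithm of the factor is at least $\frac49h^2\xi\xi^\top$, so invariant 2 persists.

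The vector $\xi$ lies in the span of the eigenvectors of $Q$ with eigenvalue below $\omega+1$. The update acts only on this span, where the new eigenvalues are at most $\omega+1+h^2/4$. The other eigenvalues are unchanged, and $\omega$ does not decrease. So invariant 3 persists.

*Conclusion.* Invariant 1 gives (i). Each update changes $\nu_z(E)$ by $h\langle\xi,b\rangle$. The initial value is at least $\Gamma(E)$, so (2) gives (ii).

After $t_*$ updates, $\operatorname{tr}Q=m+t_*h^2/4\ge m(m+2)$. Invariant 3 then forces $\omega\ge m$, and hence
$$\operatorname{tr}Q^{-1}\le d+(m-d)/m\le d+1 .$$
Let $\tau_j=(Q^{-1})_{jj}$. Invariant 2 holds for every exponential tilt of $\nu_z$. By Brascamp–Lieb, the cumulant generating function of $g_j$ therefore has second derivative at most $\tau_j$ everywhere. Chernoff's bound gives (iii). □

## A.4. Sets of Any Density

**Lemma A.4.** *Let $\kappa\in(0,1)$ and $1\le q\le(1-\kappa)m$, and let $\mathcal I$ consist of all $q$-subsets of $[m]$. Then*
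$$\beta(\mathcal I)\le8(d+1)\,m\,\exp\Big(-\frac{\kappa^3m}{256(d+1)}\Big).$$

*Proof.* The bound exceeds $1$ if $m\le d$, so assume $m\ge d+1$. Suppose an odd system has a separated set $A$ whose density $\beta$ exceeds the bound. For $\sigma\in A$, let $u(\sigma)$ be the point of $\operatorname{conv}\{v_I(\sigma_I):I\in\mathcal I\}$ nearest to $0$. Then $u$ is odd, and
$$\langle u(\sigma),v_I(\sigma_I)\rangle>0\qquad\text{for all }\sigma\in A,\ I\in\mathcal I.\tag{3}$$

*Step 1: a sphere of measures on $A$.* Consider the vectors $g$ with no zero coordinate, with $\operatorname{sign}g\in A$, and with at most $\kappa m/2$ coordinates satisfying $|g_j|<\kappa/4$. Under $\Gamma$, signs and magnitudes are independent, and $\Gamma(|g_j|<\kappa/4)\le\kappa/5$. By Markov's inequality, these vectors have Gaussian measure at least $3\beta/5$.

Intersect them with a large centered ball to obtain a symmetric set $E$ with $\Gamma(E)>\beta/2$. Apply Lemma A.3 with $\alpha=\beta/2$. Let $\mu_z$ be the law of $\operatorname{sign}g$ under $\nu_z$ conditioned on $E$. Then $\mu_z$ is a probability measure on $A$, it is continuous in $z$, and $\mu_{-z}(\sigma)=\mu_z(-\sigma)$.

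*Step 2: a balanced member.* We claim that there is a $z$ such that
$$0\in\operatorname{conv}u(U)\quad\text{for every }U\subset A\text{ with }\mu_z(U)\ge1-\tfrac1{2(d+1)}.\tag{4}$$
Call $U\subset A$ *heavy at $z$* if $\mu_z(U)>d/(d+1)$. Any $d+1$ sets that are heavy at $z$ share an element. By Helly's theorem, some point $c(z)$ lies in $\operatorname{conv}u(U)$ for every such $U$. By symmetry we may choose $c(-z)=-c(z)$.

Choose $\zeta>0$ so that $|z-z'|<2\zeta$ implies that $\mu_z$ and $\mu_{z'}$ have total variation distance less than $1/(2(d+1))$. Let $Z=-Z$ be a finite $\zeta$-net of $\mathbb S^d$. The map
$$\Phi(z)=\sum_{z'\in Z}\big(2\zeta-|z-z'|\big)_+\,c(z')$$
is continuous and odd, so it vanishes at some $z$. A set $U$ as in (4) is heavy at every $z'$ with a positive coefficient, and there is at least one such $z'$. All the corresponding points $c(z')$ lie in $\operatorname{conv}u(U)$, and a convex combination of them is $0$. This proves (4).

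*Step 3: most of this measure lies in one subcube.* Fix this $z$, and let
$$J=\Big\{j:\tau_j\le\frac{2(d+1)}{\kappa m}\Big\},\qquad E'=\big\{g\in E:\ |g_j-\bar g_j(z)|<\kappa/8\text{ for all }j\in J\big\}.$$
Since $\sum_j\tau_j\le d+1$, at most $\kappa m/2$ indices lie outside $J$. By Lemma A.3(iii) and the assumption on $\beta$,
$$\nu_z(E\setminus E')\le2m\exp\Big(-\frac{\kappa^3m}{256(d+1)}\Big)<\frac\beta{4(d+1)}\le\frac{\nu_z(E)}{2(d+1)} .$$
Thus $E'$ is nonempty, and (4) applies to $U=\{\operatorname{sign}g:g\in E'\}$.

Pick $g^\circ\in E'$. At least $(1-\kappa)m\ge q$ indices $j\in J$ have $|g_j^\circ|\ge\kappa/4$. Let $I$ consist of $q$ of them. Every $g\in E'$ satisfies $|g_j-g_j^\circ|<\kappa/4$ on $I$, so it has the same signs there as $g^\circ$.

Consequently $v_I(\sigma_I)$ is the same vector for all $\sigma\in U$. By (3), this vector has positive inner product with every point of $u(U)$. This contradicts $0\in\operatorname{conv}u(U)$. □

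*Proof of Theorem 3.1.* Set $\kappa=(1-p)/3$ and
$$m=\Big\lceil\frac{512(d+1)}{\kappa^3}\log\frac{2^{14}(d+1)^2}{\kappa^3\delta}\Big\rceil,\qquad q=\lfloor(1-\kappa)m\rfloor .$$
Let $\mathcal I$ be the family of all $q$-subsets of $[m]$. Apply Lemma A.4 and the inequality $me^{-cm}\le(2/c)e^{-cm/2}$ with $c=\kappa^3/(256(d+1))$. This gives
$$\beta(\mathcal I)\le\frac{2^{12}(d+1)^2}{\kappa^3}\exp\Big(-\frac{\kappa^3m}{512(d+1)}\Big)\le\frac\delta4 .$$
Since $\kappa m\ge1$, we have $q\ge(1-2\kappa)m=(p+\kappa)m$. If $n\ge m/\kappa$, then
$$q\lfloor n/m\rfloor\ge(p+\kappa)(1-\kappa)n\ge pn .$$
Lemma A.1 with $M=2^m$ now gives $\mathbb P(\mathcal E)\le\delta$ whenever $K\ge8(d+1)2^m\lceil\log_2(2/\delta)\rceil$. As $m=O_p(d\log(2d/\delta))$, both requirements follow from the hypothesis once $C_p$ is large enough. □

*Remark* A.5 (Regularized learners). Suppose $T$ satisfies only (L1) and never abstains, as with ridge regression. Both upper bounds apply to the odd part
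$$V(w,\varepsilon)=\tfrac12\big[T(w,\Psi\theta^\star+\varepsilon)-T(w,\Psi\theta^\star-\varepsilon)\big].$$
Let $\Delta_k=\hat\theta_k-\theta^\star-V(w^{(k)},\varepsilon)$. Under the same conditions on $n$ and $K$, with probability at least $1-\delta$,
$$S_{\min}(x)\le R(x)+\max_k\langle\Delta_k,\psi(x)\rangle\qquad\text{for all }x .$$
For a learner linear in the labels, $\Delta_k$ is its bias on noiseless data.

## A.5. Lower Bounds

*Proof of Theorem 3.3.* Take $\theta^\star=0$. A resample of $s$ rows, drawn with or without replacement, misses a given set of $j$ rows with probability at most $e^{-js/n}$. Below, *noisy* rows have independent uniform $\pm1$ noise, and *clean* rows have no noise.

(a) Let the first $\lfloor n/2\rfloor$ rows be noisy with feature vector $0$. Let the remaining rows be clean, divided as evenly as possible among the feature vectors $e_1,\dots,e_d$. Put $g_i=(1,i,\dots,i^{d-1})$.

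The learner computes the least-squares fit on the clean rows of its resample and adds $y_ig_i$, where $i$ is the smallest noisy row present. It abstains if the fit is not unique or no noisy row is present. This learner is admissible, and on this instance it returns $\varepsilon_ig_i$.

For large $s$, a resample causes abstention with probability at most $(d+1)e^{-s/(4d)}$. Since $K\le e^r$, the probability that any guide abstains is at most $1/4$ once $s$ is large enough.

If $K\le r$, the guides use at most $r$ distinct indices $i$. If $K\le\frac14e^{rs/n}$, then with probability at least $3/4$ every resample meets $\{1,\dots,r\}$, and the same conclusion holds. In both cases, with probability at least $1/2$, no guide abstains and at most $r$ distinct indices are used. This event and these indices depend only on the weights. Condition on such weights.

If $r=d$, the distinct vectors $\varepsilon_ig_i$ are linearly independent by the Vandermonde determinant. Hence some $x$ has inner product $1$ with all of them. If $r>d$, then with probability at least $2^{-r}\ge4\delta$ all the signs used are $+1$, and $x=e_1$ works. Since $R\equiv0$, the claimed event has probability at least $2\delta$.

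(b) For $j\le d$, let row $j$ be noisy with feature vector $e_j$. Let the other rows be clean and evenly divided among $e_1,\dots,e_d$. Coordinate $j$ of a least-squares refit is $\varepsilon_j$ times the share of row $j$ in the total weight of its group.

At $x=(\varepsilon_1,\dots,\varepsilon_d)$, every guide whose resample contains a noisy row therefore predicts a positive value, while $R(x)=0$. With probability at least $1-Ke^{-ds/n}\ge3/4$, every resample contains a noisy row. As in (a), abstention has probability at most $1/4$ for large $s$. Hence $\mathbb P(\mathcal E)\ge1/2$.

(c) Use the instance from (b). With strictly positive weights, no guide abstains and every guide uses the noisy rows. So every guide overrates $x=(\varepsilon_1,\dots,\varepsilon_d)$. □

*Proof of Corollary 3.4.* Theorem 3.2 gives the first upper bound, since $D>2$. Theorem 3.3(a) gives $K^\star\ge r+1\ge2$ and $K^\star\ge\frac14e^{rs/n}$. Since $D\le4r$, we obtain
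$$\log D\le2\log(r+1)\le2\log K^\star,\qquad\frac snD\le4(\log K^\star+\log4)\le12\log K^\star .$$
This is the matching lower bound. The bounds for the ordinary bootstrap follow from Theorem 3.1 with $p=3/4$ and Theorem 3.3(b) with $s=n$. □
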